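# RATE-OPTIMAL BOOTSTRAP CONFIDENCE BANDS IN WICKSELL'S PROBLEM FOR EVERY HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform confidence bands for the density of squared sphere radii in Wicksell's problem. For an estimator whose kernel has a square-root edge, we correct the smoothed bootstrap so that it estimates the law of the standardized maximal error, bias included. Its error is polynomially small, uniformly over a Hölder ball of exponent $k$, for bandwidths between $n^{-1/2}$ and a small multiple of $(\log n/n)^{1/(2k+2)}$. The resulting bands have coverage $1-\alpha+O(n^{-c})$ and, at the largest bandwidth, width of minimax order. Every $k>0$ is covered: the kernel can be fixed when $k>1$, and depends on $n$ when $k\le1$. The density of the observations has to reach a given positive level at only one point of the interval considered. The interval may be the whole support if the Hölder condition holds across its right endpoint.

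**Keywords:** bootstrap, confidence bands, Cameron–Martin formula, inverse problem, undersmoothing, Wicksell's problem.

**Mathematics Subject Classification:** 45Q05, 62G05, 62G15, 62G20.

## 1. INTRODUCTION

In Wicksell's problem [17], a plane cuts an opaque body containing spheres, and the sizes of the spheres have to be recovered from the circles seen in the plane. Let the squared sphere radii have a density $f$ supported in $[0,1]$. The observed squared circle radii $Z_1,\dots,Z_n$ are independent, with density

$$g(z)=\frac1{2m}\int_z^\infty (x-z)^{-1/2}f(x)\,dx,\quad z\ge0,\qquad m=\int x^{1/2}f(x)\,dx. \tag{1.1}$$

Kernel estimators of $f$ go back to [16, 10]. Confidence bands of the Bickel–Rosenblatt type [3] were constructed in [19], following the treatment of deconvolution in [4]. Wojdyła [18, Theorem 2.1 and Corollary 2.2] gave a Gumbel limit for the smoothed bootstrap and deduced that the bootstrap band has asymptotically nominal coverage. That result concerns a fixed $f$ and gives no rate. It requires an interval $[a,b]\subset(0,1)$ on which $g$ is bounded away from zero, and a Lipschitz $g^{1/2}$. For $f$ with $k\ge1$ derivatives, the band also requires the bandwidth to satisfy

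$$n^{1/2}h^{k+1}\log(1/h)^{1/2}\to0. \tag{1.2}$$

This undersmoothing makes the band wider than the minimax order $(\log n/n)^{k/(2k+2)}$ by more than a factor $(\log n)^{1/(k+1)}$.

The general theory has the same difficulty. Bull [5] and Chernozhukov, Chetverikov and Kato [7] obtain either conservative bands of optimal width or asymptotically exact bands that are undersmoothed. In [7, Corollary 3.1], exactness at a polynomial rate costs a polynomial factor in width. In deconvolution, the bands of [14] are conservative and those of [4, 11] are undersmoothed. Debiasing [6] needs more smoothness than is reflected in the width, and the method of [9] gives pointwise coverage at most points.

We remove (1.2) without assuming more smoothness. Theorem 2.1 estimates the whole distribution of the maximal error, bias included, at a polynomial rate and uniformly over a Hölder ball. It holds for every exponent $k>0$, including non-differentiable $f$. It also allows $[a,b]=[0,1]$ and lets $g$ vanish. The resulting band has both a polynomially small two-sided coverage error and width of minimax order.

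The main idea is to make the noise rough. In Wicksell's problem, a square-root edge of the kernel makes the noise locally Brownian. By the Cameron–Martin formula, each local exceedance probability is then an entire function of any Lipschitz drift. We split the bias into frequency bands, multiply the $l$-th band by $w^l$, and estimate without bias a Taylor polynomial in $w$ of the sum of these probabilities. The sum has polynomially many terms, which averages out the estimation error.

Several ingredients are borrowed. Unbiased estimation of approximating polynomials of logarithmic degree comes from [13], and sample splitting for the terms of a Taylor expansion is standard in functional estimation. Change of measure is a classical tool for boundary crossing probabilities; see [15]. The strong approximation follows [3, 4, 18], and the Poisson approximation uses the declumping method of [1].

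Our kernels differ from those of [18], and for $k\le1$ they contain a narrow spike depending on $n$. The tuning constants depend on the Hölder ball and are not optimized. The bands are not adaptive, and we make no claim about their performance in small samples.

Section 2 contains the construction and the main results. Section 3 shows that the order of the width cannot be improved.

## 2. CONFIDENCE BANDS BASED ON THE CORRECTED BOOTSTRAP

Fix $0\le a<b\le1$ and $\gamma>0$, and let $\|\cdot\|$ be the supremum norm on $[a,b]$. Put $\psi=\pi f/(2m)$. For an absolutely continuous $\varphi$ on $\mathbb R$ with compact support in $[0,\infty)$, write $\varphi_h(x)=\varphi(x/h)/h$ and

$$(\varphi\star\psi)(t)=\int\varphi(x)\psi(t+x)\,dx,\qquad \varphi^\sharp(y)=1_{\{y>0\}}\int_0^y(y-x)^{-1/2}\varphi'(x)\,dx .$$

Then $\varphi_h^\sharp(y):=(\varphi_h)^\sharp(y)=h^{-3/2}\varphi^\sharp(y/h)$. Since $\int_0^1\{x(1-x)\}^{-1/2}dx=\pi$, Fubini's theorem and (1.1) give

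$$E\varphi^\sharp(Z_1-t)=(\varphi\star\psi)(t)\quad(t\ge0),\qquad EZ_1^{-1/2}=\frac{\pi}{2m}. \tag{2.1}$$

Let $U$ be a smooth kernel and $V$ a kernel with a square-root edge, as specified in Assumption 1. Fix $\omega\in(0,1]$, which may be arbitrarily small. For $\rho\in(0,1]$ define

$$K=(1-\omega\rho)U+\omega\rho V_\rho,\qquad \psi_n(t)=\frac1n\sum_{i=1}^nK_h^\sharp(Z_i-t),$$

$$\hat m=\frac{\pi n}{2}\Big(\sum_{i=1}^nZ_i^{-1/2}\Big)^{-1},\qquad \hat f_n=\frac{2\hat m}{\pi}\psi_n .$$

This is the estimator of [18] with $K_0(x)=K(-x)$. With $\lambda=\rho h$, we have

$$K_h^\sharp(x)=h^{-1}\lambda^{-1/2}R(x/\lambda),\qquad R(y)=\omega V^\sharp(y)+(1-\omega\rho)\rho^{1/2}U^\sharp(\rho y). \tag{2.2}$$

### 2.1. BOOTSTRAPPING

Draw $Z_1^*,\dots,Z_n^*$ independently from

$$\bar g(z)=\frac1{n\eta}\sum_{i=1}^n\bar K_0\Big(\frac{z-Z_i}\eta\Big),$$

and compute $\psi_n^*$ from them. The symbols $P^*,E^*$ refer to the conditional law given the data. Let $\tilde g$ be the same density estimator based on the first $\lfloor n/2\rfloor$ observations. Put $\tilde\sigma=\|R\|_2(\tilde g\vee\gamma)^{1/2}$ and

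$$T_n=\Big\|\frac{\pi\sqrt n\,h(\hat f_n-f)}{2\hat m\tilde\sigma}\Big\|,\quad T_n^0=\Big\|\frac{\sqrt n\,h(\psi_n-E\psi_n)}{\tilde\sigma}\Big\|,\quad T_n^*=\Big\|\frac{\sqrt n\,h(\psi_n^*-E^*\psi_n^*)}{\tilde\sigma}\Big\|.$$

Write $H^*(u)=P^*(T_n^*\le u)$. In [18] the bootstrap process is centred at the original estimator. Under smoothed resampling this differs from the conditional mean, which is the centring that the strong approximation requires.

The correction for bias uses three small positive constants $\theta,\delta,\varepsilon$. Set

$$N=\lfloor(b-a)/\lambda\rfloor,\quad v=(2\log N)^{1/2},\quad D=\lceil\delta\log(1/h)\rceil,\quad I=[(1-2\varepsilon)v,(1+2\varepsilon)v].$$

Let $W$ be a two-sided Wiener process and $\xi(s)=\|R\|_2^{-1}\int R(y-s)\,dW(y)$. Denote by $|x|_1$ the norm of the Sobolev space $H^1[-1,1]$. For $x,x_1,\dots,x_d$ in that space, define

$$p(u;x)=P\Big(\max_{[-1,0]}|\xi+x|\le u<\max_{[0,1]}|\xi+x|\Big),$$

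$$p_d(u;x_1,\dots,x_d)=\frac1{d!}\,\frac{\partial^d}{\partial y_1\cdots\partial y_d}\,p\Big(u;\sum_iy_ix_i\Big)\Big|_{y=0}.$$

These quantities do not involve $f$. Lemma 2.3 shows that the derivatives exist and represents them as Gaussian expectations.

From the observations not used in $\tilde g$, form $D$ disjoint groups of size $n'=\lfloor n/(2D)\rfloor$. Let $h_l=2^{1-l}h$. For $l\ge1$, let $\hat\psi_{i,l}(t)$ be the average of $U_{h_l}^\sharp(Z-t)$ over group $i$, and put $\hat\psi_{i,0}=0$. The $l$-th component of the scaled bias is estimated by

$$b_{il}=\sqrt n\,h\big[K_h\star(\hat\psi_{i,l}-\hat\psi_{i,l-1})-(\hat\psi_{i,l}-\hat\psi_{i,l-1})\big].$$

Let $t_j=a+j\lambda$ and $\mathcal J=\{1\le j<N:\tilde g(t_j)\ge\gamma/4\}$. For $j\in\mathcal J$ and $s\in[-1,1]$, put

$$\kappa_j=\min\{1,(\tilde g(t_j)/\gamma)^{1/2}\},\qquad b_{ilj}(s)=\frac{b_{il}(t_j+\lambda s)}{\kappa_j\tilde\sigma(t_j)}.$$

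The correction is

$$\hat\Delta(u)=\sum_{j\in\mathcal J}\sum_{d=1}^D\ \sum_{\substack{l_1,\dots,l_d\ge1\\ l_1+\dots+l_d\le D}}p_d(u/\kappa_j;b_{1l_1j},\dots,b_{dl_dj}). \tag{2.3}$$

Take a grid of step $h^\theta$ in $I$, starting at its left endpoint. At the grid points define

$$\hat H(u)=H^*(u)\exp\{-\max(\hat\Delta(u),0)\}.$$

Extend $\hat H$ as a right-continuous step function. Set it equal to $0$ to the left of $I$, and to $1$ from the right endpoint of $I$ onwards.

### 2.2. ASSUMPTIONS

Fix $k>0$, $L>0$ and $b'>b$, and let $k_0=\lceil k\rceil-1$.

**Assumption 1.**

(a) $U\in C^\infty(\mathbb R)$ is supported in $[0,1]$. Moreover, $V(x)=x_+^{1/2}V_0(x)$, where $V_0\in C^\infty(\mathbb R)$, $V_0(0)\ne0$ and $V_0=0$ on $[1,\infty)$.

(b) Both $U$ and $V$ integrate to one and have vanishing moments of orders $1,\dots,k_0$.

(c) $\bar K_0$ is a Lipschitz probability density on $\mathbb R$ supported in $[-1,0]$.

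**Assumption 2.**

(a) $n^{-1/2}\le h\le c_0(\log n/n)^{1/(2k+2)}$.

(b) $h^{5/4}\le\eta\le h^{1/2}$.

(c) Either $k>1$ and $\rho=1$, or $k>0$ and $\rho=h^\theta$.

Let $\mathcal F_0$ consist of the densities $f\le L$ supported in $[0,1]$ for which $\max_{[a,b]}g\ge\gamma$. Let $\mathcal F_k$ consist of those $f\in\mathcal F_0$ that have $k_0$ derivatives on $[a,b']$ and satisfy

$$|f^{(k_0)}(x)-f^{(k_0)}(y)|\le L|x-y|^{k-k_0},\qquad x,y\in[a,b'].$$

The moment conditions can always be met by adding a smooth function supported in $(1/2,1)$. Assumption 2 eventually admits every bandwidth $h$ allowed in [18, Corollary 2.2], as well as the choices $\eta=0.7h$ and $\eta=0.9h$ used there.

If $[a,b]=[0,1]$ and $\gamma\le1$, the condition on $g$ is automatic. In that case the Hölder condition refers to $f$ extended by zero to the right of $1$.

### 2.3. MAIN RESULTS

**Theorem 2.1.** *Under Assumption 1 there are positive constants $\theta,\delta,\varepsilon,c_0,c,C,n_0$, depending only on $k,L,\gamma,a,b,b',\omega$ and the kernels, such that the following holds for $n\ge n_0$ and all $h,\eta,\rho$ satisfying Assumption 2.*

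(a) *For every $f\in\mathcal F_0$, with probability at least $1-Cn^{-2}$,*
$$\sup_u|H^*(u)-P_f(T_n^0\le u)|\le Cn^{-c}.$$

(b) *For every $f\in\mathcal F_k$, with probability at least $1-Cn^{-c}$,*
$$\sup_u|\hat H(u)-P_f(T_n\le u)|\le Cn^{-c}.$$

The proof needs some elementary bounds and four lemmas. We choose $\theta,\delta,\varepsilon,c_0\in(0,1)$ in this order, each sufficiently small given the preceding ones. Constants denoted by $A$ do not depend on these four numbers, whereas $C$ and $c$ may. All estimates hold for large $n$, uniformly in $f$ and the bandwidths. In particular,

$$h\le n^{-1/(2k+3)},\qquad (Ah)^{-1}\le N\le h^{-2},$$

so it suffices to obtain errors of the form $Ch^c$.

*The density $g$.* For $f\in\mathcal F_0$ we have $1/A\le m\le1$. Also $\int|(x-z)_+^{-1/2}-(x-z')_+^{-1/2}|\,dx=4|z-z'|^{1/2}$, where $x_+^{-1/2}$ is zero for $x\le0$. Hence

$$g\le A,\qquad |g(z)-g(z')|\le A|z-z'|^{1/2}\quad(z,z'\ge0). \tag{2.4}$$

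The biases of $\bar g$ and $\tilde g$ on $[0,\infty)$ are therefore at most $A\eta^{1/2}$. Bernstein's inequality on a grid of mesh $n^{-2}$, and the Lipschitz property of $\bar K_0$, bound their stochastic errors by $A\{\log n/(n\eta)\}^{1/2}$ with probability at least $1-n^{-2}$. Thus each of the events

$$\bar\Omega=\Big\{\sup_{z\ge0}|\bar g-g|\le Ah^{1/4}\Big\},\qquad\tilde\Omega=\Big\{\sup_{z\ge0}|\tilde g-g|\le Ah^{1/4}\Big\}$$

has probability at least $1-n^{-2}$.

*The kernel.* For $y>0$,

$$V^\sharp(y)=\int_0^1(1-x)^{-1/2}\big[\tfrac12x^{-1/2}V_0(xy)+yx^{1/2}V_0'(xy)\big]dx .$$

So $V^\sharp$ extends smoothly to $[0,\infty)$, with $V^\sharp(0+)=\pi V_0(0)/2$. The function $U^\sharp$ is smooth on $\mathbb R$. For $\varphi\in\{U,V\}$ and $y\ge2$, we have $\varphi^\sharp(y)=-\frac12\int(y-x)^{-3/2}\varphi(x)dx$. Hence $\varphi^\sharp$ and its first two derivatives are $O(y^{-3/2})$. Any translates of the two terms of $R$ have inner product $O(\rho^{1/2})$. It follows that

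$$\begin{gathered}|R(0+)|\ge1/A,\qquad 1/A\le\|R\|_2\le A,\qquad \sup_{y>0}(|R|+|R'|)+\mathrm{TV}(R)\le A,\\ \int|R|+\int y^{1/2}R^2\le A\rho^{-1/2},\qquad\int_\ell^\infty R^2\le A(\rho\ell)^{-2},\end{gathered} \tag{2.5}$$

where TV denotes total variation. In particular, $E(\xi(s)-\xi(s'))^2\le A|s-s'|$.

The normalized autocorrelation of a nonzero $L^2$ function is continuous, vanishes at infinity, and has modulus less than one away from zero. Apply this to $R$ if $\rho=1$, and to $V^\sharp$ if $\rho=h^\theta$. In the second case the correlation of $\xi$ is, up to $O(\rho^{1/2})$, a fixed convex combination of the autocorrelations of $V^\sharp$ and $U^\sharp(\rho\,\cdot)$, with positive weight on the first. Thus there is $r_0<1$, independent of $\theta$, such that

$$|E\xi(s)\xi(s')|\le r_0\qquad(|s-s'|\ge1). \tag{2.6}$$

We fix

$$c_1=(1-r_0)/4,\qquad\theta=c_1/10,\qquad\tau=h^{\theta\min(k,1)/2}.$$

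*The bias.* Let $\sigma=\|R\|_2(g\vee\gamma)^{1/2}$. For $f\in\mathcal F_k$ put

$$B=\sqrt n\,h(K_h\star\psi-\psi),\qquad B_l=Eb_{1l},\qquad\Gamma=\sqrt n\,h^{k+1}\le Ac_0^{k+1}v.$$

The function $U-U_2$ and its derivative annihilate polynomials of degree at most $k_0$. Also $B_1=U_h\star B$, and the sum of the $B_l$ telescopes. Taylor's formula therefore gives

$$\|B\|\le A\Gamma,\qquad\|B_l\|+h_l\|B_l'\|+\Big\|B-\sum_{i\le l}B_i\Big\|\le A\Gamma2^{-lk}. \tag{2.7}$$

Let $l_0=\lfloor\theta\log_2(1/h)\rfloor$. We take $\delta<\theta$, so that $D\le l_0$. For $j\in\mathcal J$ put

$$\beta_{lj}(s)=\frac{B_l(t_j+\lambda s)}{\kappa_j\tilde\sigma(t_j)},\qquad\beta_j=\sum_{l\le l_0}\beta_{lj}.$$

Let $k'=k-1$ if $\rho=1$, and $k'=k$ otherwise. For $l\le l_0$, (2.7) gives

$$|\beta_{lj}|_1\le A\Gamma2^{-lk}(1+\rho2^l)\le A\Gamma2^{-lk'}.$$

With $w_0=2^{k'/2}>1$, we can thus choose $c_0$ so that

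$$\|B/\sigma\|\le\varepsilon v,\qquad\sum_{l\le l_0}w_0^l\,|\beta_{lj}|_1\le\varepsilon v. \tag{2.8}$$

*Gaussian maxima.* We use two standard inequalities [8, Chapter 2]. By Borell's inequality, the supremum of a bounded separable centred Gaussian family with variances at most $s_0^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2s_0^2)}$.

Suppose in addition that $s_0\le1$, that the index set is an interval of length at most two, and that the increments have variance at most $A|s-s'|^{1/2}$. Then Dudley's entropy bound shows that the expected maximum modulus is at most $As_0^{1/2}$.

In particular, $\max_{[0,N+1]}|\xi|\le3v$ with probability at least $1-N^{-3}$.

For $0\le s\le(b-a)/\lambda$, define

$$\kappa(s)=\min\{1,(g(a+\lambda s)/\gamma)^{1/2}\},\qquad\mu(s)=(B/\sigma)(a+\lambda s).$$

Let $M^\mu=\max|\kappa\xi+\mu|$ and $M^0=\max|\kappa\xi|$, with distribution functions $H_\mu$ and $H_0$. Below, statements involving $\mu$ assume $f\in\mathcal F_k$. Those for zero drift need only $f\in\mathcal F_0$.

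**Lemma 2.2.** *The statistics $T_n$ and $T_n^0$ can be coupled with $M^\mu$ and $M^0$, respectively, so that the difference exceeds $\tau$ in modulus with probability at most $Ch^{1/2}$. On $\bar\Omega\cap\tilde\Omega$, the same holds for $T_n^*$ and $M^0$ conditionally on the data.*

*Proof.* Consider a sample of size $n$ from a density $q$ with $\sup_{z\ge0}|q-g|\le Ah^{1/4}$. Let $Y(t)$ be $\sqrt n\,h$ times the centred sample mean of $K_h^\sharp(Z-t)$.

The Komlós–Major–Tusnády theorem [12] couples the uniform empirical process with a Brownian bridge, with uniform error at most $An^{-1/2}\log n$ outside an event of probability $1/n$. By (2.2) and integration by parts, the resulting error in $Y$ is at most $A(n\lambda)^{-1/2}\log n\le h^{1/4}$.

Replacing the bridge by a Wiener process changes $Y$ by a standard normal variable times a function bounded by $A\lambda^{1/2}\int|R|\le Ah^{1/2}$. After rescaling, and enlarging the probability space if necessary, $Y(a+\lambda s)$ is therefore uniformly within $2h^{1/4}$ of

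$$\int R(y-s)\,q(a+\lambda y)^{1/2}\,dW(y),$$

outside an event of probability $Ch$.

Subtract $\|R\|_2\,g(a+\lambda s)^{1/2}\xi(s)$ from this process. By (2.4), (2.5) and $(\sqrt x-\sqrt y)^2\le|x-y|$, the difference has variance at most

$$A\int R(y)^2\{h^{1/4}+(\lambda y)^{1/2}\}\,dy\le Ah^{1/4}.$$

On unit intervals its increments have variance at most $A|s-s'|^{1/2}$. The Gaussian inequalities and a union bound give

$$\sup_s|(Y/\sigma)(a+\lambda s)-\kappa(s)\xi(s)|\le Ch^{1/16}$$

with probability at least $1-Ch$. On $\tilde\Omega$ we have $\|\sigma/\tilde\sigma-1\|\le Ch^{1/4}$. Taking $q=g$ and $q=\bar g$ proves the claims for $T_n^0$ and $T_n^*$.

For $T_n$, write

$$\frac{\pi\sqrt n\,h}{2\hat m}(\hat f_n-f)=Y+B+\frac{\pi\sqrt n\,h}2\Big(\frac1m-\frac1{\hat m}\Big)f .$$

By (2.1) and (2.4), $1/\hat m$ is an average of independent variables with mean $1/m$ and bounded moments of each order $r<2$. The von Bahr–Esseen inequality [2] states that $E|\sum X_i|^r\le2\sum E|X_i|^r$ for independent centred variables and $1\le r\le2$. For a fixed $r$ close enough to two, it yields

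$$P\big(|1/\hat m-1/m|>(nh)^{-1/2}\big)\le Cn^{1-r/2}h^{r/2}\le Ch^{1/2}. \tag{2.9}$$

Outside this event, the last term of the decomposition is $O(h^{1/2})$. □

The next lemma is where the edge of the kernel is used.

**Lemma 2.3.** *Fix $\zeta\in(0,1/4]$. Let $\mathcal E\subset C[-1,1]$ be a Borel set all of whose members have supremum norm greater than $(1-\zeta)v$. Then $x\mapsto P(\xi+x\in\mathcal E)$ extends to an entire function on complex $H^1[-1,1]$. Its modulus is at most $N^{-1+A\zeta}$ on the ball $|x|_1\le\zeta v$, with $A$ independent of $\zeta$. For $u\ge(1-\zeta)v$, the forms $p_d(u;\cdot)$ are multilinear and*

$$|p_d(u;x_1,\dots,x_d)|\le N^{-1+A\zeta}\Big(\frac e{\zeta v}\Big)^d\prod_{i=1}^d|x_i|_1 . \tag{2.10}$$

*Proof.* Write $\bar R=R/\|R\|_2$. Extend $x$ linearly on $[1,2]$ so that $x(2)=0$, and consider

$$\bar R(0+)\nu(s)+\int_s^2\bar R'(y-s)\nu(y)\,dy=-x'(s),\qquad-1\le s\le2 .$$

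By (2.5), this is a Volterra equation of the second kind with bounded kernel. Its Neumann series gives a solution $\nu_x$, linear in $x$, with $\|\nu_x\|_2\le A|x|_1$.

Set $\nu_x=0$ outside $[-1,2]$. The functions $\int\bar R(y-s)\nu_x(y)dy$ and $x(s)$ have the same derivative on $[-1,2]$ and vanish at $2$, so they coincide there. The Cameron–Martin formula gives, for real $x$,

$$P(\xi+x\in\mathcal E)=E\Big[1_{\mathcal E}(\xi)\exp\Big(\int\nu_x\,dW-\frac12\int\nu_x^2\Big)\Big].$$

The right side is entire in complex $x$. By Hölder's inequality its modulus is at most

$$P(\xi\in\mathcal E)^{1-\zeta}\exp\{\|\nu_x\|_2^2/(2\zeta)\}.$$

Borell's inequality gives $P(\xi\in\mathcal E)\le N^{-1+3\zeta}$, which proves the bound on the ball.

The derivatives at zero of an entire function are multilinear. Cauchy's estimate on the polydisc $|y_i|\le\zeta v/(d|x_i|_1)$, together with $d^d/d!\le e^d$, gives (2.10). □

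Define

$$\Lambda_\mu(u)=\sum_{j\in\mathcal J}p(u/\kappa_j;\beta_j),\qquad\Lambda_0(u)=\sum_{j\in\mathcal J}p(u/\kappa_j;0).$$

**Lemma 2.4.** *We have*

$$H_\mu((1-2\varepsilon)v)+1-H_\mu((1+2\varepsilon)v)+\sup_{u\in\mathbb R}P(|M^\mu-u|\le\tau)\le Ch^c .$$

*On $\tilde\Omega$, moreover, $\sup_{u\in I}|H_\mu(u)-e^{-\Lambda_\mu(u)}|\le Ch^c$. Both statements also hold with $0$ in place of $\mu$.*

*Proof.* We treat $X=\kappa\xi+\mu$. For zero drift, set $\mu$ and all $\beta_j$ equal to zero in the argument.

For $0\le j\le N$, let $M_j$ and $\bar M_j$ be the maxima of $|X|$ and $|\xi|$ on the cell $[j,j+1]\cap[0,(b-a)/\lambda]$. Fix $u\in I$.

*Step 1: exceedances in one and two cells.* If $|i-j|\ge2$, then $\bar M_i+\bar M_j$ is the supremum of variables $\pm\xi(s)\pm\xi(s')$. By (2.6) their variances are at most $2+2r_0$. Since $2/(1+r_0)\ge1+2c_1$, Borell's inequality gives, for small $\varepsilon$,

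$$P(\bar M_j>(1-4\varepsilon)v)\le N^{-1+9\varepsilon},\qquad P(\bar M_i\wedge\bar M_j>(1-4\varepsilon)v)\le N^{-1-c_1}. \tag{2.11}$$

It also gives

$$P(M_j\ge u-\tau)\le N^{-2}\quad\text{if }\kappa\le3/5\text{ on cell }j. \tag{2.12}$$

*Step 2: anti-concentration.* By (2.4), the oscillation of $\kappa$ on a cell is $O(h^{1/4})$. Hence $\kappa\ge1/3$ on every cell not covered by (2.12).

On such a cell, let $\mathcal E$ be the set of paths $x$ with $\max(\kappa x+\mu)>u+\tau$. If $\max X\ge u-\tau$ on the cell, then $\xi+7\tau\in\mathcal E$. By stationarity, Lemma 2.3 with $\zeta=3\varepsilon$, and Cauchy's estimate along constant shifts,

$$P(|\max X-u|\le\tau)\le P(\xi+7\tau\in\mathcal E)-P(\xi\in\mathcal E)\le C\tau N^{-1+A\varepsilon}.$$

The same argument applies to $-X$. For small $\varepsilon$ we obtain

$$\sum_jP(|M_j-u|\le\tau)\le C\tau N^{A\varepsilon}\le C\tau^{1/2}. \tag{2.13}$$

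*Step 3: Poisson approximation.* Put $E_j=\{M_{j-1}\le u<M_j\}$ for $1\le j<N$. Unless $M_0>u$ or $M_N>u$, we have $M^\mu\le u$ exactly when none of the $E_j$ occurs.

Let $\ell=h^{-5\theta}$. Replace $R$ by $R1_{[0,\ell]}$ in the integral defining $\xi$, keeping the normalization. By (2.5), the change has standard deviation at most $Ah^{4\theta}$, and its increments have variance at most $A|s-s'|$. It is therefore uniformly at most $\tau$ outside an event of probability $N^{-3}$. By (2.13), the corresponding events $E_j'$ satisfy

$$\sum_jP(E_j\triangle E_j')\le C\tau^{1/2}.$$

Each $E_j'$ is independent of the family $\{E_i':|i-j|>\ell+2\}$. In this situation, [1, Theorem 1] gives

$$\Big|P(\text{no }E_j'\text{ occurs})-e^{-\sum_jP(E_j')}\Big|\le\sum_{|i-j|\le\ell+2}P(E_i')P(E_j')+\sum_{0<|i-j|\le\ell+2}P(E_i'\cap E_j').$$

Adjacent events are disjoint. By (2.11), the right side is thus at most $C\ell(N^{-1+18\varepsilon}+N^{-c_1})\le C\tau$. Consequently,

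$$\big|H_\mu(u)-e^{-\sum_jP(E_j)}\big|\le C\tau^{1/2}. \tag{2.14}$$

*Step 4: the endpoints of $I$.* Borell's inequality and a union bound give $1-H_\mu((1+2\varepsilon)v)\le N^{-\varepsilon}$.

Now let $u=(1-2\varepsilon)v$. Since $\max_{[a,b]}g\ge\gamma$, (2.4) shows that $\kappa\ge1-\varepsilon$ on at least $N/C$ cells. On each of them, considering a single point and the sign of $\mu$ there gives

$$P(M_j>u)\ge P(\xi(0)>(1-\varepsilon)v)\ge N^{-1+3\varepsilon/2}.$$

Also $\{M_{j-2}\le u<M_j\}\subset E_{j-1}\cup E_j$. Together with (2.11), this shows that $\sum_jP(E_j)\ge N^\varepsilon$. So (2.14) gives $H_\mu(u)\le Ch^c$.

The two endpoint bounds and (2.13) prove the first assertion.

*Step 5: identification of the intensity.* Fix data in $\tilde\Omega$. Then $|\kappa(j+s)-\kappa_j|\le Ch^{1/8}$ for $j\in\mathcal J$ and $|s|\le1$. On the event $\max|\xi|\le3v$, (2.7) gives

$$|X(j+s)-\kappa_j\{\xi(j+s)+\beta_j(s)\}|\le Cv(h^{1/8}+h^{\theta k})\le\tau .$$

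For $1\le j<N$ outside $\mathcal J$, (2.12) applies. By stationarity of $\xi$ and (2.13),

$$\Big|\sum_jP(E_j)-\Lambda_\mu(u)\Big|\le C\tau^{1/2}.$$

The second assertion now follows from (2.14). □

**Lemma 2.5.** *With probability at least $1-Ch^{1/4}$, all grid points $u\in I$ satisfy*

$$|\hat\Delta(u)-\{\Lambda_\mu(u)-\Lambda_0(u)\}|\le Ch^c .$$

*Proof.* Condition throughout on the observations used in $\tilde g$, and fix $u\in I$.

*The mean.* The function

$$F_j(w)=p\Big(u/\kappa_j;\sum_{l\le l_0}w^l\beta_{lj}\Big)$$

is entire. By (2.8) and Lemma 2.3 with $\zeta=2\varepsilon$, it is bounded by $N^{-1+A\varepsilon}$ on $|w|\le w_0$. For $1\le r\le D$, its $r$-th Taylor coefficient is

$$\sum_d\ \sum_{l_1+\dots+l_d=r}p_d(u/\kappa_j;\beta_{l_1j},\dots,\beta_{l_dj}).$$

By multilinearity and independence of the groups, $E\hat\Delta(u)$ is the sum of these coefficients over $1\le r\le D$ and $j\in\mathcal J$. On the other hand, $\Lambda_\mu-\Lambda_0=\sum_j\{F_j(1)-F_j(0)\}$. Cauchy's estimate for the remaining coefficients gives

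$$|E\hat\Delta(u)-\{\Lambda_\mu(u)-\Lambda_0(u)\}|\le CN^{A\varepsilon}w_0^{-D}\le Ch^c, \tag{2.15}$$

because $\varepsilon$ is chosen after $\delta$.

*The variance.* Let $|w|=1/8$ and $x_{ij}=\sum_{l\le D}w^lb_{ilj}$. This is the average over group $i$ of an $H^1$-valued function $\Phi_j(Z)$. Its mean $\bar x_j$ satisfies $|\bar x_j|_1\le\varepsilon v$ by (2.8).

For $r=0,1,2$, scaling and (2.4) give

$$E|\partial_t^rU_{h_l}^\sharp(Z-t)|^2\le Ah_l^{-2-2r},\qquad\int|\partial_t^rU_{h_l}^\sharp(Z-t)|\,dt\le Ah_l^{-1/2-r}.$$

Averaging against $K_h$ preserves both bounds, since $\int|K|\le A$. We also have $\lambda\le h$ and $|x|_1\le A\int_{-1}^1(|x|+|x'|+|x''|)$. Hence

$$\begin{aligned}(E|\Phi_j(Z)|_1^2)^{1/2}&\le A\sqrt n\sum_l8^{-l}4^l\le A\sqrt n,\\ \sum_j|\Phi_j(Z)|_1&\le\frac{A\sqrt{nh}}{\lambda}\sum_l8^{-l}2^{5l/2}\le AN\sqrt{nh}.\end{aligned} \tag{2.16}$$

Take $\varepsilon^2\le\delta$. Since $n/n'\le3D$, the first bound gives

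$$E|x_{ij}|_1^2\le\varepsilon^2v^2+AD\le Q^2,\qquad Q=A_1\sqrt\delta\,v,$$

with $A_1\ge1$ independent of $\delta$. We apply (2.10) with $\zeta=2eA_1\sqrt\delta$, so that $e/(\zeta v)=1/(2Q)$.

Put $S_d(w)=\sum_jp_d(u/\kappa_j;x_{1j},\dots,x_{dj})$. Then $S_d-ES_d$ is the sum over $i=1,\dots,d$ of

$$\sum_jp_d(u/\kappa_j;x_{1j},\dots,x_{i-1,j},\,x_{ij}-\bar x_j,\,\bar x_j,\dots,\bar x_j). \tag{2.17}$$

Given the first $i-1$ groups, (2.17) is a centred average of $n'$ independent terms. Before centring, each term has modulus at most

$$N^{-1+A\zeta}(2Q)^{-d}\sum_j|\Phi_j(Z)|_1\,|\bar x_j|_1^{d-i}\prod_{r<i}|x_{rj}|_1 .$$

Apply Minkowski's inequality conditionally on $Z$, use independence of the groups, and then use (2.16). This bounds the $L^2$ norm of the last sum by $AQ^{d-1}N\sqrt{nh}$. As $Q\ge1$, it follows that

$$\|S_d(w)-ES_d(w)\|_{L^2}\le Ad\,2^{-d}N^{A\zeta}\sqrt{Dh}.$$

By (2.3), $\hat\Delta(u)$ is the sum of the coefficients of $w,\dots,w^D$ in $\sum_{d\le D}S_d(w)$. Cauchy's formula on $|w|=1/8$ yields

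$$\|\hat\Delta(u)-E\hat\Delta(u)\|_{L^2}\le A\,8^DN^{A\zeta}\sqrt{Dh}\le Ch^{1/3},$$

provided $\delta$ is small. The deviation thus exceeds $h^{1/6}$ with probability at most $Ch^{1/3}$. There are $O(vh^{-\theta})$ grid points and $\theta\le1/40$. A union bound and (2.15) finish the proof. □

*Proof of Theorem 2.1.* Combine Lemma 2.2 with the anti-concentration bound of Lemma 2.4. Uniformly in $u$,

$$|P_f(T_n\le u)-H_\mu(u)|\le Ch^c,\qquad|P_f(T_n^0\le u)-H_0(u)|\le Ch^c. \tag{2.18}$$

In the same way, $\sup_u|H^*-H_0|\le Ch^c$ on $\bar\Omega\cap\tilde\Omega$. This proves (a).

By Anderson's inequality [8, Chapter 2], a translation cannot increase the centred Gaussian measure of a symmetric convex set. So $H_\mu\le H_0$. On $\tilde\Omega$, Lemma 2.4 therefore gives, uniformly on $I$,

$$H_\mu=\min(H_\mu,H_0)=\min(e^{-\Lambda_\mu},e^{-\Lambda_0})+O(h^c)=H_0\,e^{-\max(\Lambda_\mu-\Lambda_0,0)}+O(h^c).$$

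The map $x\mapsto e^{-\max(x,0)}$ is bounded by one and is 1-Lipschitz. By Lemma 2.5, $|\hat H-H_\mu|\le Ch^c$ at all grid points, with probability at least $1-Ch^{1/4}$.

The grid step is at most $\tau$. The first assertion of Lemma 2.4 thus extends the bound to all real $u$, and (2.18) gives (b). □

**Corollary 2.6.** *In the setting of Theorem 2.1, fix $\alpha\in(0,1)$ and let $\hat q=\inf\{u:\hat H(u)\ge1-\alpha\}$. The band*

$$\mathcal C_n(t)=\Big[\hat f_n(t)-\frac{2\hat m\tilde\sigma(t)\hat q}{\pi\sqrt n\,h},\ \hat f_n(t)+\frac{2\hat m\tilde\sigma(t)\hat q}{\pi\sqrt n\,h}\Big]$$

*satisfies*

$$\sup_{f\in\mathcal F_k}\big|P_f\big(f(t)\in\mathcal C_n(t)\text{ for all }t\in[a,b]\big)-(1-\alpha)\big|=O(n^{-c}).$$

*If $h=c_0(\log n/n)^{1/(2k+2)}$, its maximal width is at most $C(\log n/n)^{k/(2k+2)}$ with probability at least $1-Cn^{-c}$, uniformly over $\mathcal F_k$.*

*Proof.* Let $H$ be the distribution function of $T_n$, and let $e_n=Cn^{-c}$ with $C$ large enough. By (2.18) and Lemma 2.4, the jumps of $H$ are at most $e_n$.

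Let $q_\pm$ be the quantiles of $H$ of orders $1-\alpha\pm2e_n$. If $\sup|\hat H-H|\le e_n$, then $q_-\le\hat q\le q_+$. Hence

$$1-\alpha-3e_n\le H(q_-)-e_n\le P_f(T_n\le\hat q)\le H(q_+)+e_n\le1-\alpha+4e_n .$$

The band covers $f$ exactly when $T_n\le\hat q$. The width bound follows from $\hat q\le(1+2\varepsilon)v$, from (2.9), and from the boundedness of $\tilde\sigma$ on $\tilde\Omega$. □

**Remark 2.7.** Part (a) of Theorem 2.1 also holds for the kernels of [18], provided $a>0$ and $g\ge\gamma$ on $[a,b]$. For those kernels $\lambda=h$, and $R$ is supported in $[-1,\infty)$, has bounded variation and is $O(y^{-3/2})$. The proof of Lemma 2.2 is therefore unchanged. Since $\kappa\equiv1$, the required anti-concentration is supplied by [7, Corollary 2.1], which gives $P(|M^0-u|\le\tau)\le4\tau(EM^0+1)$. By the Borel–Cantelli lemma, the bound in (a) holds almost surely for all large $n$.

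## 3. OPTIMALITY OF THE WIDTH

The usual Fano argument shows that even conservative bands cannot have width of smaller order.

**Proposition 3.1.** *Suppose that some density $f_0$, not identically zero on $[a,b]$, satisfies the conditions defining $\mathcal F_k$ with constants $L_0<L$ and $\gamma_0>\gamma$. For each $\alpha\in(0,1)$ there is $c_2>0$ with the following property. If a sequence of bands has coverage at least $1-\alpha-o(1)$ uniformly over $\mathcal F_k$, then their maximal widths $w_n$ satisfy*

$$\liminf_{n\to\infty}\sup_{f\in\mathcal F_k}P_f\big(w_n\ge c_2(\log n/n)^{k/(2k+2)}\big)\ge\frac{1-\alpha}2 .$$

*Proof.* Choose $a<a_1<b_1<b_2<b$ so that $f_0$ is bounded away from zero on $[a_1,b_2]$. By (1.1), the corresponding density $g_0$ is bounded away from zero on $[0,b_1]$.

Take a smooth $\chi\ne0$ supported in $[0,1]$, with integral zero and Hölder constant at most $L-L_0$. Let $d_n=c_3(\log n/n)^{1/(2k+2)}$. Choose $S\asymp1/d_n$ disjoint intervals $[x_j,x_j+d_n]\subset[a_1,b_1]$, and put

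$$f_j=f_0+d_n^k\,\chi((\cdot-x_j)/d_n).$$

The mean radii satisfy $m_j-m_0=O(d_n^{k+1})$, and

$$g_j(z)=\frac{m_0}{m_j}g_0(z)+\frac{d_n^{k+1/2}}{2m_j}\,\tilde\chi\Big(\frac{z-x_j}{d_n}\Big),\qquad\tilde\chi(y)=\int_y^\infty(x-y)^{-1/2}\chi(x)\,dx .$$

The function $\tilde\chi$ is bounded and vanishes for $y\ge1$. It is $O(|y|^{-3/2})$ at $-\infty$, because $\int\chi=0$. Consequently $f_j\in\mathcal F_k$ for large $n$, and the Kullback–Leibler divergences between the laws of the samples satisfy

$$\mathrm{KL}(P_{f_j},P_{f_0})\le n\int\frac{(g_j-g_0)^2}{g_0}\le Cnd_n^{2k+2}=Cc_3^{2k+2}\log n .$$

Let $E_j$ be the event that the band contains $f_j$ and $w_n<d_n^k\sup|\chi|$. These events are disjoint. For $c_3$ small and $n$ large, Fano's inequality gives

$$\frac1S\sum_jP_{f_j}(E_j)\le\frac{\max_j\mathrm{KL}(P_{f_j},P_{f_0})+\log2}{\log S}\le\frac{1-\alpha}2 .$$

Subtracting this from the average coverage proves the claim, with $c_2=c_3^k\sup|\chi|$. □
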